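\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eq}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sun}{\mathcal{S}_{un}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Tight Order of the Stage--Test Trade-off for Group Testing in Hypergraphs of Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group testing, an unknown set of defects has to be identified by asking which pools meet it. We assume that this set is an edge of a known hypergraph $(V,E)$ whose edges have at most $s$ vertices, so at least $\log_2|E|$ tests are needed. Fix $s\ge3$ and $0<\eps\le1$, and let $|E|\to\infty$. We prove that, on the hardest hypergraphs, the number of stages that a deterministic error-free strategy needs in order to use only $(1+\eps+o(1))\log_2|E|$ tests is
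\[
\Theta\Big(\frac{\log(1+\eps s)}{\eps}+\log\frac1\eps\Big),
\]
with absolute constants. For $s$-partite hypergraphs the answer is the same without the second term. The latter result also gives the order of the number of rounds in worst-case zero-error distributed compression with $s$ senders and free feedback.
\end{abstract}

\section{Introduction}

A set $\Sun$ of at most $s$ defects is hidden among $t$ elements. A test is applied to a subset, called a pool, and shows whether the pool contains a defect. In a \emph{$p$-stage} algorithm the tests are made in $p$ consecutive batches, and each batch is designed after the earlier outcomes are known. \emph{Non-adaptive} algorithms have $p=1$, while \emph{adaptive} ones have no limit on $p$.

Whatever is known about $\Sun$, from side information or from earlier tests, is described by a hypergraph $H=(V,E)$ whose edges are the sets that are still possible. Finding the defective edge takes at least $\log|E|$ tests in the worst case; all logarithms are binary. We ask how many stages are needed to come within a factor $1+\eps$ of this bound.

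\subsection{Previous results}

D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} proposed to organize a multistage search around this hypergraph. They take a \emph{good colouring} of it, in which no edge has two vertices of one colour, find the colours of the defects, and search the remaining partite hypergraph. For $s=2$ this gave four stages and $2\log t\,(1+o(1))$ tests. Vorobyev attained the information bound asymptotically with two stages for $s=2$ \cite{V19} and with five stages for $s=3$ \cite{V20}. In these papers the hypergraph is produced by a specially designed first stage.

For an arbitrary hypergraph of rank $s$, that is, with edges of size at most $s$, Triesch \cite{T} showed that $\log|E|+s$ adaptive tests are enough. Gonen, Langberg and Sprintson \cite{GLS} gave a non-adaptive algorithm with $O(s\log|E|)$ tests. De Bonis \cite{DB} gave a three-stage algorithm with $O(\sqrt s\,\log|E|+s)$ tests, and better bounds under assumptions on the differences of edges. For arbitrary graphs, Vorobyev \cite{V22} reached $(1+o(1))\log|E|$ tests in three stages. For $s\ge3$ these results leave open how fast the number of tests approaches $\log|E|$ as the number of stages grows.

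\subsection{Summary of the results}

Let $N_p(H)$ be the least worst-case number of tests of a $p$-stage strategy for $H$, and put
\[
\rho_p(s)\eq\limsup_{L\to\infty}\frac1L\,\sup\{N_p(H):\ H\text{ has rank at most }s,\ |E|\le2^L\}.
\]
Define $\rho^*_p(s)$ in the same way for \emph{$s$-partite} hypergraphs, in which $V$ is divided into $s$ parts and every edge has exactly one vertex in each part. Let
\[
P(s,\eps)\eq\min\{p:\rho_p(s)\le1+\eps\},\qquad
P^*(s,\eps)\eq\min\{p:\rho^*_p(s)\le1+\eps\}.
\]

\begin{theorem}\label{main}
For all $0<\eps\le1$, with absolute implied constants,
\begin{align*}
P(s,\eps)&=\Theta\Big(\frac{\log(1+\eps s)}{\eps}+\log\frac1\eps\Big)&&(s\ge3),\\
P^*(s,\eps)&=\Theta\Big(\frac{\log(1+\eps s)}{\eps}\Big)&&(s\ge1).
\end{align*}
\end{theorem}

A good colouring with $2^{o(L)}$ colours reduces the search to a partite hypergraph in one stage of $o(L)$ tests (Lemma~\ref{codes}). The theorem therefore shows what such a colouring is worth: it removes the term $\log(1/\eps)$, and the first term remains. As a function of $p$, the excess over the information bound changes its behaviour when $p$ is of order $s$.

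\begin{corollary}\label{excess}
There is an absolute constant $c_0$ such that, for $s\ge3$,
\[
\rho_p(s)-1=\begin{cases}
\Theta\big(p^{-1}\log(s/p)\big),& c_0\log s\le p\le s/c_0,\\[2pt]
2^{-\Theta(p)},& p\ge c_0s.
\end{cases}
\]
\end{corollary}

The partite case also applies to zero-error distributed source coding with feedback; see \cite{AV,BE} for related models. Each of $s$ senders holds one coordinate of a tuple from a known set $E$. In each round the receiver, at no cost, names some binary functions of single coordinates, and the senders transmit their values.

\begin{corollary}\label{source}
Fix $s\ge1$ and $0<\eps\le1$, and let $|E|\to\infty$. To recover the tuple without error from $(1+\eps+o(1))\log|E|$ bits for every $E$, it is necessary and sufficient to have $\Theta(\eps^{-1}\log(1+\eps s))$ rounds.
\end{corollary}

Our strategies are deterministic, but their pools come from probabilistic existence proofs. The lower bounds concern specially constructed hypergraphs and say nothing about the complete one.

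Section~\ref{Pre} contains notation and two standard codes. Section~\ref{Hyp} describes a general round of search in a weighted hypergraph. Section~\ref{Up} chooses its parameters and proves the upper bounds. Section~\ref{Low} proves the lower bounds and the statements above.

Several ingredients are borrowed. Sorting vertices by degree comes from \cite{V22}. Identifying objects by growing random labels is familiar from tree algorithms \cite{C} and from Slepian--Wolf coding \cite{SW,K}. Lemma~\ref{label} is a weighted variant of the deletion method of R\"odl and Ruci\'nski, see \cite{JR}.

\section{Preliminaries}\label{Pre}

The letters $s$ and $p$ always denote the rank and the number of stages, and $L$ is a large integer. The constants in $O(\cdot)$ are absolute. Those in $O_*(\cdot)$ may depend on the fixed parameters $s,p,\eps$, but not on $L$ or $H$. We write $h$ for the binary entropy and put
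\[
\Phi\eq\frac{\log(1+\eps s)}{\eps}.
\]
By concavity of the logarithm, for $0<\eps\le1$,
\begin{equation}\label{phi}
\Phi\ge\log(1+s),\qquad \min\{s,1/\eps\}\le\Phi\le2s.
\end{equation}

A $p$-stage strategy chooses the pools of each stage, and also their number, as a function of the earlier outcomes. It must identify every $\Sun\in E$. Its cost is the largest total number of tests over all $\Sun\in E$.

The next lemma restates the existence of disjunctive codes \cite{KS} and of disjunctive list-decoding codes \cite{DR,BGV}.

\begin{lemma}\label{codes}
Let a set $X\subseteq V$ be coloured with at most $2^q$ colours, where $q\ge1$ is an integer. Call a colour \emph{occupied} if some defect in $X$ has it.
\begin{enumerate}
\item[(a)] The occupied colours can be found in one stage with $O(s^2q)$ tests.
\item[(b)] For every integer $a\ge1$ there is a two-stage procedure with at most $10aq$ tests that either finds the occupied colours or reports failure. It fails only if more than $a$ colours are occupied.
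\end{enumerate}
\end{lemma}

We call (a) a \emph{colour query} and (b) an \emph{attempt with guess $a$}.

\begin{proof}
(a) Put each colour into each pool independently with probability $1/(s+1)$. A pool contains a given colour and misses at most $s$ other given colours with probability at least $1/(3s+3)$. By the union bound, there are $O(s^2q)$ pools among which this happens for every such choice of colours. The occupied colours are then those that lie in no negative pool.

(b) Take $8aq$ pools with inclusion probability $1/(2a)$. Let $A$ and $B$ be disjoint sets of $a$ colours. A pool misses $A$ and meets $B$ with probability $x(1-x)>0.23$, where $x=(1-1/(2a))^a\in[0.5,0.61]$. Since $2^{2aq}\exp(-1.84aq)<1$, we can fix the pools so that every pair $A,B$ has such a pool.

Test these pools and list the colours that lie in no negative pool. If fewer than $2a$ colours are listed, test them individually. Otherwise report failure. Suppose that failure occurs with at most $a$ occupied colours. Then we can choose $A$ and $B$ inside the list, with all occupied colours in $A$. A pool that misses $A$ and meets $B$ is negative, which is a contradiction.
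\end{proof}

\section{Weighted hypergraph approach to searching defects}\label{Hyp}

Let $H$ have rank at most $s$ and at most $2^L$ edges. We delete the isolated vertices, so $|V|\le s2^L$. After one preliminary test we may assume that $\Sun\ne\emptyset$.

We keep a set $F$ of found defects and a family of disjoint \emph{groups} in $V\setminus F$. Every group contains a defect, and every defect outside $F$ lies in a group. In particular there are at most $s$ groups. Each group $G$ has an integer \emph{depth} $\sigma_G\ge0$. We write $\sigma(v)=\sigma_G$ for $v\in G$, and $\sigma(X)=\sum_{v\in X}\sigma(v)$. Initially $F=\emptyset$, and $V$ is the only group and has depth $0$. The search ends when no group is left.

The \emph{candidates} are the sets $e'\setminus F$, where $e'\in E$ agrees with all outcomes so far. A candidate $e$ has weight $z(e)\eq2^{\sigma(e)}$. With sums taken over candidates, put
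\[
d(T)\eq\sum_{e\supseteq T}z(e),\qquad Z\eq d(\emptyset).
\]

The search consists of \emph{rounds}, each made of several stages. In a round every group $G$ gets an integer \emph{length} $m_G\ge0$, and its vertices get labels in $\{0,1\}^{m_G}$. We define $m(v)$ and $m(X)$ as for depths. A \emph{cell} is the set of all vertices of one group that have one given label. All depths and lengths will be $O(L)$.

Random labels cannot make the weights concentrate in all cells, since a few vertices may carry much of the weight. The next lemma says that this is the only obstacle.

\begin{lemma}\label{label}
For any groups and any lengths of size $O(L)$, there are labels with the following property. Every union $W$ of at most $s$ cells contains a set $C$ with $|C|=O_*(L)$ such that, for all $T\subseteq C$,
\begin{equation}\label{key}
\sum_{e\subseteq W,\ e\cap C=T}z(e)\,2^{m(e\setminus T)}\le L^{O_*(1)}\,d(T).
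\end{equation}
\end{lemma}

\begin{proof}
There are fewer than $2^D$ ways to choose at most $s$ pairs (group, label), for some integer $D=O_*(L)$. Fix one such choice, and draw all labels uniformly and independently. The corresponding set $W$ contains each vertex $v$ independently, with probability at most $s2^{-m(v)}$. Put
\[
\varphi(X)\eq\prod_{v\in X}\frac{2^{m(v)}}s,\qquad K\eq(sD+1)^s,\qquad
Y(C)\eq\sum_{e\subseteq W}\frac{z(e)\,\varphi(e\setminus C)}{d(e\cap C)}.
\]
The candidates with $e\cap C=T$ have total weight at most $d(T)$. If $|C|\le sD$, there are at most $K$ possible sets $T$, and so
\begin{equation}\label{sumK}
\sum_e\frac{z(e)}{d(e\cap C)}\le K.
\end{equation}

For a sequence of candidates $e_1,\dots,e_D$, write $C_0=\emptyset$ and $C_i=e_1\cup\dots\cup e_i$. Consider
\[
S\eq\sum_{e_1,\dots,e_D\subseteq W}\ \prod_{i=1}^D\frac{z(e_i)\,\varphi(e_i\setminus C_{i-1})}{d(e_i\cap C_{i-1})}.
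\]
In each term the factors $\varphi$ multiply to $\varphi(C_D)$, and $\Pr(C_D\subseteq W)\le1/\varphi(C_D)$. Applying \eqref{sumK} to the sums over $e_D,\dots,e_1$ in turn gives $\mathbb{E}S\le K^D$.

Suppose that $Y(C)>2K$ for every $C\subseteq W$ with $|C|\le sD$. Summing in the same order then gives $S>(2K)^D$. By Markov's inequality this has probability at most $2^{-D}$. By the union bound, there are labels for which every $W$ contains a set $C$ with $|C|\le sD$ and $Y(C)\le2K$. This implies \eqref{key} with the factor $2Ks^s$.
\end{proof}

We now describe a round. Throughout it, $\sigma$, $d$ and $Z$ keep their values from the start of the round.

\medskip\noindent\textbf{First step:}
Discard the vertices that lie in no candidate. Colour every other vertex $v$ by its group and by $\lfloor\log d(\{v\})\rfloor$. There are $O_*(L)$ colours, so a colour query costs $O_*(\log L)$ tests. The occupied colour classes become the groups and inherit their depths. Since $\sum_vd(\{v\})\le sZ$, every group $G$ now satisfies
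\begin{equation}\label{reg}
d(\{v\})\le 2sZ/|G|\qquad(v\in G).
\end{equation}

\medskip\noindent\textbf{Second step:}
Choose the lengths, and choose labels with the property stated in Lemma~\ref{label}. The first step only removed candidates, so \eqref{key} remains true with the old values of $d$. For each group $G$ and each of its $m_G$ label positions, test the vertices of $G$ that have $1$ in this position. The outcomes form the disjunction $y_G$ of the labels of the defects in $G$.

At the next stage, test the vertices of $G$ whose label differs from $y_G$. If this test is negative, all defects of $G$ have the label $y_G$. If it is positive, they have at least two different labels, and we say that $G$ \emph{branches}.

\medskip\noindent\textbf{Third step:}
Find the occupied cells of the branching groups by attempts, with guesses specified in Section~\ref{Up}. Let $A$ be the number of tests made in this step.

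\medskip\noindent\textbf{Fourth step:}
Let $W$ be the union of all occupied cells, and let $C$ be the set from \eqref{key}. Find the set $T$ of defects in $C$ by a colour query in which every vertex has its own colour. At the same stage test $Q\setminus C$ for each occupied cell $Q$. This costs $O_*(\log L)$ tests. Add $T$ to $F$. The positive sets $Q\setminus C$ become the new groups, and one contained in $G$ gets depth $\sigma_G+m_G$.

\medskip
To count the tests, order $V$ and call the smallest defect of a group its \emph{leader}. Groups only shrink, so a leader remains a leader until it is found. A defect is \emph{exposed} in a round if it is not a leader after the first step, but is a leader or is found at the end of the round. Each defect is exposed at most once. The smallest defect of each occupied cell ends the round as a leader or is found. Hence
\begin{equation}\label{exp}
\text{a group with $\ell$ occupied cells has at least $\ell-1$ exposed defects.}
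\end{equation}
For a round, put
\[
\gamma\eq\log\frac Z{d(T)}\ge0,\qquad
\omega\eq\sum_{G:\,G\cap T\ne\emptyset}m_G,\qquad
\tau\eq\sum_{v\text{ exposed}}\sigma(v).
\]
Let $\bar\sigma(v)$ be the depth of a defect $v$ at the start of the round in which it is found.

\begin{lemma}\label{count}
If the search ends after $O_*(1)$ rounds, then
\begin{equation}\label{depths}
\sum_{v\in\Sun}\bar\sigma(v)+\sum_{\rm rounds}\gamma\le L+O_*(\log L),
\end{equation}
and the total number of tests is at most
\begin{equation}\label{total}
L+\sum_{\rm rounds}(\omega-\gamma)+\sum_{\rm rounds}(A-\tau)+O_*(\log L).
\end{equation}
\end{lemma}

\begin{proof}
After a round, every candidate has the form $e\setminus T$, where $e$ is an old candidate with $e\subseteq W$ and $e\cap C=T$. Its new weight is $2^{-\sigma(T)}z(e)2^{m(e\setminus T)}$. By \eqref{key}, the new total weight $Z'$ satisfies
\[
\sigma(T)+\gamma\le\log Z-\log Z'+O_*(\log L).
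\]
The total weight is at most $2^L$ at the start and equals $1$ at the end. Summing over the rounds gives \eqref{depths}.

Charge the $m_G$ tests of the label positions to the leader of $G$. The lengths received by a defect $v$ before its last round add up to $\bar\sigma(v)$. If $v$ is exposed in a round that it starts at depth $\sigma$, then it was not a leader in any earlier round. Its charges before its last round are then at most $\bar\sigma(v)-\sigma$. In each round, the defects that are found in it are charged at most $\omega$ together. The total charge is therefore at most
\[
\sum_v\bar\sigma(v)+\sum_{\rm rounds}(\omega-\tau).
\]
The other tests number $A+O_*(\log L)$ per round. Now \eqref{total} follows from \eqref{depths}.
\end{proof}

\section{Near-optimal searching of $s$ defects}\label{Up}

\begin{theorem}\label{upper}
Fix $s\ge1$ and $0<\eps\le1$. For all large $L$, every hypergraph of rank at most $s$ with at most $2^L$ edges can be searched with at most $(1+\eps)L$ tests in $O(\Phi+\log(1/\eps))$ stages. For $s$-partite hypergraphs, $O(\Phi)$ stages suffice.
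\end{theorem}

Put $\delta\eq\eps/600$ and $b\eq\lceil\delta L/s\rceil$. The strategy has two phases. The first advances all groups at the same slow pace, until only $O(1/\eps)$ defects remain to be found. The second lets depths grow geometrically, but limits how many groups advance at once.

\medskip\noindent\textbf{First phase:}
All groups have a common depth $\sigma$. While $\sigma<\delta L$, give all of them the length $m=b+\lfloor\delta\sigma\rfloor$, with labels from Lemma~\ref{label}.

Since $b\ge2$, each round multiplies $\sigma+b/\delta$ by at least $1+\delta/2\ge2^{\delta/2}$. After
\[
R\eq\Big\lceil\frac2\delta\log(1+\delta s)\Big\rceil=O(\Phi)
\]
rounds we would have $\sigma\ge bs\ge\delta L$. So the phase has at most $R$ rounds.

If some groups branch, we treat them together in the third step and use their cells as colours. There are at most $s2^m\le2^{2m}$ colours. We make attempts with guesses $a,2a,4a,\dots$ until one succeeds, where $a\eq\lceil\delta L/(Rm)\rceil$.

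\medskip\noindent\textbf{Second phase:}
After the first step of a round, put
\[
\lambda_G\eq b+\lfloor\sigma_G/40\rfloor,\qquad \nu_G\eq\lceil\log|G|\rceil\le2L.
\]
If some group has $\nu_G\le\lambda_G$, the round is \emph{closing}. One such group $G$ gets length $\nu_G$ and distinct labels, and all other groups get length $0$. Then \eqref{key} holds with $C=W\cap G$, and all defects of $G$ are found.

Otherwise every group has \emph{load} $\lambda_G/\nu_G<1$. If the loads add up to at most $1$, the round is \emph{full}, and we serve all groups. If not, the round is \emph{partial}, and we serve a family of groups of total load between $1/2$ and $1$. To get such a family, take one group of load at least $1/2$ if there is one, and otherwise add groups until the total reaches $1/2$. A served group gets length $\lambda_G$, the other groups get length $0$, and the labels come from Lemma~\ref{label}.

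In the third step the branching groups are treated separately and in parallel, each with guesses $2,4,8,\dots$ until success. A group is served only when $\lambda_G<2L$, so all depths and lengths are $O(L)$, as required.

\begin{proof}[Proof of Theorem~\ref{upper}]
\emph{Number of rounds.} Let $s'\le s$ be the number of defects that are not found in the first phase. There are at most $s'$ closing rounds.

Follow the groups that contain one fixed defect. Along them $\nu_G$ never increases and $\lambda_G$ never decreases. Each service increases $\lambda_G$ by at least $\lfloor\lambda_G/40\rfloor\ge0.02\lambda_G$, since $b$ is large. Thus the loads at successive services grow by a factor of at least $1.02$ and stay below $1$, so they add up to at most $51$. Every group contains a defect, and hence there are at most $102s'$ partial rounds.

A defect that is found last is served in every full round. At these times $\delta L/s\le\lambda_G<2L$, so there are $O(\log(2s/\delta))$ full rounds.

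In particular, Lemma~\ref{count} applies. Each of the $s'$ defects has $\bar\sigma(v)\ge\delta L$, so \eqref{depths} and \eqref{phi} give
\[
s'\le\min\{s,2/\delta\}=O(\Phi).
\]

\emph{Cost of the first phase.} Let $x$ be the number of defects exposed in a round. If $v$ is exposed or found in this round, then $m\le b+\delta\bar\sigma(v)$. By \eqref{depths}, the sums over the first phase satisfy
\begin{equation}\label{first}
\sum\omega\le3\delta L,\qquad \sum xm\le3\delta L.
\end{equation}

Consider a round in which some group branches. By \eqref{exp}, we have $x\ge1$, and the branching groups have at most $2x$ occupied cells. If the first attempt succeeds, then $A\le20am\le20\delta L/R+20m$. Otherwise the last guess is less than $4x$, the guesses add up to less than $8x$, and $A\le160xm$. By \eqref{first},
\[
\sum A\le20\delta L+160\sum xm\le500\delta L.
\]
So the first phase contributes at most $503\delta L$ to the two sums in \eqref{total}.

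If $j\ge1$ attempts fail in a round, then $2^{j-1}a<2x$. Hence $j\le2x/a\le2Rxm/(\delta L)$. By \eqref{first}, at most $6R$ attempts fail in the whole phase, and the phase has $O(R)$ stages.

\emph{Cost of the second phase.} Suppose that $T\ne\emptyset$, and let $G$ have the largest $\nu_G$ among the groups that meet $T$. Then $\omega\le\nu_G$. This is clear in a closing round, and in the other rounds it holds because the served loads add up to at most $1$. For $v\in T\cap G$ we have $d(T)\le d(\{v\})$, so \eqref{reg} gives $\gamma\ge\nu_G-\log(4s)$. Therefore
\[
\omega-\gamma\le\log(4s).
\]
This also holds when $T=\emptyset$.

Consider a branching group $G$ with $\ell$ occupied cells. Its last guess is at most $2(\ell-1)$. So it needs at most $\ell-1$ attempts, which together use at most
\[
40(\ell-1)m_G\le(\ell-1)(40b+\sigma_G)
\]
tests. By \eqref{exp}, $\sum(A-\tau)\le40bs$ over the second phase, and there are at most $s'$ attempts in all. The phase thus contributes at most $40\delta L+O_*(1)$ to \eqref{total}, and it has $O(s'+\log(2s/\delta))$ stages.

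Altogether we use at most $(1+543\delta)L+O_*(\log L)\le(1+\eps)L$ tests. By \eqref{phi}, the number of stages is $O(\Phi+\log(1/\eps))$.

\emph{Partite hypergraphs.} If $\eps s\ge1$, then $\log(1/\eps)\le1/\eps\le\Phi$, and we are done. Otherwise $s\le\Phi$, and we treat the parts one at a time, as is done for graphs in \cite{V22}. Let $M$ edges remain. The current part contains exactly one defect, so one stage of $\lceil\log(L+1)\rceil$ tests finds the $i$ for which its degree lies in $[2^i,2^{i+1})$. At most $M/2^i$ vertices of the part have such a degree. A second stage of $\lceil\log(M/2^i)\rceil$ tests finds the defect and leaves fewer than $2^{i+1}$ edges. In total this takes $2s$ stages and $L+O(s\log L)$ tests.
\end{proof}

\section{Lower bounds on the number of stages}\label{Low}

\subsection{Partite hypergraphs}

\begin{theorem}\label{lower}
Let $p$ and $r$ be integers with $1\le r\le4p$, and let $s\ge40p\cdot12^r$. Then
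\[
\rho^*_p(s)>1+\frac r{4p}.
\]
\end{theorem}

The adversary will answer as if the hypergraph were complete $s$-partite. When a stage is long, it fixes most of the defects before answering, which makes most tests of this stage useless. We construct a sparse hypergraph in which such a move is always available at a small price.

\begin{proof}
Put $k\eq40p$. We may assume that $s=k\cdot12^r$, because additional parts with a single vertex do not make the search easier. Take parts $V_1,\dots,V_s$ of size $2^m$, where $m\to\infty$, and put $L\eq km$. For $T\subseteq\{1,\dots,s\}$, let $\Omega_T\eq\prod_{i\in T}V_i$.

\emph{The hypergraph.} A \emph{record} consists of a list of at most $3L$ pools, outcomes for an initial segment of this list, and a choice $a$ of one vertex in each of some parts. Let $T$ be a nonempty set of other parts, and let $x\in\Omega_T$. Complete $(a,x)$ by uniform independent vertices in the remaining parts. Let $g(x)$ be the probability that the resulting tuple gives prescribed outcomes on the whole list, maximized over the outcomes that the record leaves open.

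Call a subset of $\Omega_T$ \emph{special} if it equals $\{x:g(x)\ge2^{-j}\}$ for some record and some integer $0\le j\le sm$, or is such a set with one point removed. There are fewer than $\exp K$ special sets, for some integer $K=O_*(L2^m)$. A sample of $2^uK$ uniform points misses a given set of density at least $2^{-u}$ with probability at most $\exp(-K)$. So for every integer $u\ge0$ there is a set $B(T,u)\subseteq\Omega_T$ of size at most $2^uK$ that meets all special sets of density at least $2^{-u}$.

Let $E$ be the union of all products
\[
B(T_1,u_1)\times\dots\times B(T_i,u_i),
\]
where $i\le r+1$, the nonempty sets $T_1,\dots,T_i$ partition $\{1,\dots,s\}$, and $u_1+\dots+u_i\le L$. Then
\begin{equation}\label{size}
\log|E|\le L+(r+1)m+O_*(\log L).
\end{equation}
We shall prove that
\begin{equation}\label{need}
N_p(H)\ge\Big(1+\frac{3r}{8p}\Big)L-O_*(\log L).
\end{equation}
The right-hand side is less than $3L$, so consider a strategy of cost $N\le3L$. We let it stop as soon as the answers agree with no edge. It then makes at most $N$ tests against any sequence of answers.

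\emph{The adversary.} It keeps a choice $a\in B(T_1,u_1)\times\dots\times B(T_i,u_i)$, where initially $i=0$. The parts outside $T_1\cup\dots\cup T_i$ are \emph{free}, and there are $s/12^i$ of them. Let $\mu$ be the probability that a uniform completion of $a$ agrees with all answers so far. Put
\[
\Pi\eq u_1+\dots+u_i+\log(1/\mu),
\]
so that $\Pi=0$ at the start.

Call a stage with $n$ tests \emph{long} if $n\ge L/(2p)$. At a stage that is not among the first $r$ long ones, the adversary gives the most probable outcome vector. This increases $\Pi$ by at most $n$. We claim that at each of the first $r$ long stages it can answer so that $\Pi$ increases by at most $n/4+O_*(\log L)$.

Let $x$ be uniform among the completions of $a$ that agree with the earlier answers. Independently, let $T$ be a uniform set of exactly $11/12$ of the free parts, and let $x_T$ be the restriction of $x$ to $T$. Give each pool of the stage a price:
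\begin{itemize}
\item $0$ if it contains a vertex of $(a,x_T)$;
\item $3$ if it is positive but contains no such vertex;
\item $1/4$ if it is negative.
\end{itemize}
For fixed $x$, a positive pool has price $3$ with probability at most $1/12$. So the expected total price is at most $n/4$. By Markov's inequality we can fix $T$ so that the total price is at most $n/4+1$ with probability at least $1/(n+1)$.

For fixed $x_T$, the total price is a function of the outcome vector. Since $2^{-1/4}+2^{-3}<1$, the sum of $2^{-\text{price}}$ over the possible outcome vectors is at most $1$. Hence at most $2^{n/4+1}$ of them have price at most $n/4+1$. Let $g$ be the function of the current record, in which the outcomes of this stage are open. Its average over $\Omega_T$ therefore satisfies
\[
\mathbb{E}g\ge\frac{\mu}{(n+1)2^{n/4+1}}.
\]

Nonzero values of $g$ are at least $2^{-sm}$. Thus for some integer $0\le j\le sm$, the special set $\{g\ge2^{-j}\}$ has density $\theta$ with
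\[
\theta\,2^{-j}\ge\frac{\mathbb{E}g}{2(sm+1)}.
\]
Put $u\eq\lceil\log(1/\theta)\rceil$. The adversary extends $a$ by a point of $B(T,u)$ in this special set, and gives the outcome vector that attains $g$ at this point. The new value of $\mu$ is at least $2^{-j}$. For the old value of $\mu$ we have
\[
u+j\le\log(1/\mu)+n/4+O_*(\log L),
\]
which proves the claim.

\emph{The end of the game.} Suppose that $\Pi\le L-2$ when the strategy stops. Let $T$ be the set of free parts. Then $|T|\ge k$, so $|\Omega_T|\ge2^L$. The completions of $a$ that agree with all answers form a special set $X\subseteq\Omega_T$ of density $\mu\ge2^{2-L}$. In particular $|X|\ge4$.

Put $u\eq\lceil\log(2/\mu)\rceil$. The set $B(T,u)$ meets $X$, and it also meets $X$ with any one point removed. So it contains two points of $X$. Since $u_1+\dots+u_i+u\le\Pi+2\le L$, both points complete $a$ to edges of $H$. Two edges thus agree with all answers, which is impossible. Therefore $\Pi>L-2$.

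If there were at least $r$ long stages, then
\[
\Pi\le N-\frac34\cdot\frac{rL}{2p}+O_*(\log L).
\]
Otherwise the claim applied to every long stage. The other stages contain at most $L/2$ tests, so
\[
\Pi\le\frac N4+\frac{3L}8+O_*(\log L),
\]
and $N\ge5L/2-O_*(\log L)$. As $r\le4p$, both cases give \eqref{need}.

Finally, put $y=r/p\le4$. We have $(r+1)/k\le y/20$, so \eqref{size} and \eqref{need} yield
\[
\rho^*_p(s)\ge\frac{1+3y/8}{1+y/20}>1+\frac y4.\qedhere
\]
\end{proof}

\subsection{Edges of two sizes}

\begin{theorem}\label{mixed}
There is an absolute constant $c>1$ such that $\rho_p(3)\ge1+c^{-p}/20$ for all $p\ge1$.
\end{theorem}

\begin{proof}
Let $|V|=t=2^m$, where $m\to\infty$. Take as edges all pairs, and each triple independently with probability $1/t$. For a fixed $X\subseteq V$, by Chernoff's bound, the number of chosen triples in $X$ differs from $\binom{|X|}3/t$ by more than $t^{1.6}$ with probability at most $2\exp(-t^{1.2})$. Fix the triples so that this happens for no $X$. Then $|E|\le2^{2m}$.

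Consider a $p$-stage strategy of cost $N$, and put $D\eq\max\{0,N-2m\}$. After $n_0$ tests, the adversary holds a set $X$ with $|X|\ge t2^{-n_0}$ whose vertices all lie in exactly the same pools. It has answered positively just the pools containing $X$. At each stage it replaces $X$ by a largest subset whose vertices lie in the same new pools. All edges inside $X$ agree with its answers.

Suppose that $n_0\le m/10$ and that the next stage has $n$ tests. The pairs in $X$ and the chosen triples in $X$ form two families, each with at least $2^{2m-3n_0-3}\ge t^{1.7}/8$ members. Let a pool miss a fraction $\alpha$ of $X$. It is negative for a fraction $\alpha^2+o(1)$ of the first family and for a fraction $\alpha^3+o(1)$ of the second, uniformly over all $X$ and all pools.

The numbers $\alpha^2$ and $\alpha^3$ cannot both equal $1/2$. By compactness, there is an absolute constant $\kappa>0$ with $h(\alpha^2)+h(\alpha^3)\le2-3\kappa$ on $[0,1]$. By subadditivity of entropy, for a uniform member of one of the two families the outcome vector of the stage has entropy at most $(1-\kappa)n$. Some outcome vector is then shared by at least $2^{2m-3n_0-3-(1-\kappa)n}$ edges inside $X$. The later tests must distinguish these edges, so
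\[
2m+D\ge n_0+n+\big(2m-3n_0-3-(1-\kappa)n\big).
\]
Hence $n\le(2n_0+D+3)/\kappa$, and the stage multiplies $n_0+D+3$ by at most $c\eq1+2/\kappa$.

If $c^p(D+3)\le m/10$, then by induction $n_0\le m/10$ after all $p$ stages. The set $X$ then still contains many edges, which is a contradiction. So $D>c^{-p}m/10-3$, and the theorem follows.
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bounds are Theorem~\ref{upper}. Let $p=P^*(s,\eps)$ and $r=\lceil4\eps p\rceil$. Then $1\le r\le4p$ and $r/(4p)\ge\eps$. By Theorem~\ref{lower},
\[
s<40p\cdot12^r\le480p\cdot12^{4\eps p}.
\]
Consequently
\[
1+\eps s\le(1+480\eps p)\,12^{4\eps p}\le\exp(490\eps p),
\]
and $P(s,\eps)\ge P^*(s,\eps)=\Omega(\Phi)$. For $s\ge3$, Theorem~\ref{mixed} gives $\eps\ge c^{-P(s,\eps)}/20$. Since $P(s,\eps)\ge1$, this implies $P(s,\eps)=\Omega(\log(1/\eps))$.
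\end{proof}

\begin{proof}[Proof of Corollary~\ref{excess}]
In the first range, the lower bound is Theorem~\ref{lower} with $r=\lfloor\log_{12}(s/(40p))\rfloor$. For the upper bound take $\eps=c_1p^{-1}\log(s/p)$, where $c_1$ is a large constant and $c_0\ge c_1$. Then $1/s\le\eps\le1$, and
\[
\log(1/\eps)\le\Phi\le p\,\frac{2+\log(1+c_1)}{c_1}.
\]
So the strategy of Theorem~\ref{upper} uses at most $p$ stages.

In the second range, the lower bound is Theorem~\ref{mixed}. The upper bound follows from Theorem~\ref{upper} with $\eps=2^{-p/c_1}$, because $\Phi\le2s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{source}]
Regard $E$ as an $s$-partite hypergraph. Transmitting a bit is the same as testing a pool contained in one part. So the lower bound on $P^*(s,\eps)$ applies.

For the upper bound, start the two-phase strategy of Section~\ref{Up} with the $s$ parts as groups of depth $0$, and make every colour query separately in each part. All pools then lie inside single parts, and the analysis is unchanged. The $2s$-stage strategy used for $\eps s<1$ already has this form.
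\end{proof}

\begin{thebibliography}{99}

\bibitem{DVPS} A.~G. D'yachkov, I.~V. Vorobyev, N.~A. Polyanskii, V.~Yu. Shchukin, On a hypergraph approach to multistage group testing problems, \emph{Proc. 15th Int. Workshop on Algebraic and Combinatorial Coding Theory}, 2016, 145--150; arXiv:1607.00511.

\bibitem{V19} I. Vorobyev, A new algorithm for two-stage group testing, \emph{Proc. IEEE ISIT}, 2019, 101--105; arXiv:1901.06740.

\bibitem{V20} I. Vorobyev, Optimal multistage group testing algorithm for 3 defectives, arXiv:2001.08005.

\bibitem{T} E. Triesch, A group testing problem for hypergraphs of bounded rank, \emph{Discrete Appl. Math.} 66 (1996), 185--188.

\bibitem{GLS} M. Gonen, M. Langberg, A. Sprintson, Group testing on general set-systems, arXiv:2202.04988.

\bibitem{DB} A. De Bonis, Group testing in arbitrary hypergraphs and related combinatorial structures, arXiv:2307.09608.

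\bibitem{V22} I. Vorobyev, Note on generalized group testing, arXiv:2211.04264.

\bibitem{AV} S. Agnihotri, R. Venkatachalapathy, Worst-case asymmetric distributed source coding, arXiv:1301.0207.

\bibitem{BE} M. Bakshi, M. Effros, On zero-error source coding with feedback, arXiv:1001.2547.

\bibitem{C} J. Capetanakis, Tree algorithms for packet broadcast channels, \emph{IEEE Trans. Inform. Theory} 25 (1979), 505--515.

\bibitem{SW} D. Slepian, J.~K. Wolf, Noiseless coding of correlated information sources, \emph{IEEE Trans. Inform. Theory} 19 (1973), 471--480.

\bibitem{K} A. Kozachinskiy, On Slepian--Wolf theorem with interaction, arXiv:1506.00617.

\bibitem{JR} S. Janson, A. Ruci\'nski, The deletion method for upper tail estimates, \emph{Combinatorica} 24 (2004), 615--640.

\bibitem{KS} W. Kautz, R. Singleton, Nonrandom binary superimposed codes, \emph{IEEE Trans. Inform. Theory} 10 (1964), 363--377.

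\bibitem{DR} A.~G. D'yachkov, V.~V. Rykov, A survey of superimposed code theory, \emph{Problems of Control and Information Theory} 12 (1983), no.~4.

\bibitem{BGV} A. De Bonis, L. Gasieniec, U. Vaccaro, Optimal two-stage algorithms for group testing problems, \emph{SIAM J. Comput.} 34 (2005), 1253--1270.

\end{thebibliography}
\end{document}
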